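# Sorting with Forbidden Comparisons Via Information-Directed Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *generalized sorting* problem, $n$ items must be sorted by comparing only pairs that are edges of a given graph, under the promise that consecutive items are adjacent. We show that, on every graph with $m$ edges, $O(n\log n\,\log(2+m/n))$ comparisons suffice in expectation. The best previous bound known to us is $\tilde O(\sqrt{mn})$, which is $\tilde O(n^{3/2})$ on dense graphs. The worst-case complexity therefore lies between $\Omega(n\log n)$ and $O(n\log^2 n)$.

Our method applies information-directed sampling, with information measured about the relative order of a few landmark items. We also give a polynomial-time algorithm that makes $O(n\log^5 n)$ comparisons, and an extension to partial orders of bounded width.

## 1 Introduction

In the classical sorting problem, any two items may be compared. Some comparison is then always informative, and the number of comparisons needed is proportional to the entropy of the unknown order.

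Huang, Kannan and Khanna [8] asked what happens when only the edges of a given graph may be compared. They assume that the graph contains the path through the items in sorted order, so the answer can always be certified by $n-1$ comparisons. The difficulty is to find that path. Every permitted comparison may have a nearly certain outcome while the order remains unknown. The existing upper bounds for dense graphs are of order $n^{3/2}$, up to logarithms, and the existing lower bound is the classical $\Omega(n\log n)$.

In this paper, we close that gap to one logarithmic factor. We use the idea behind *information-directed sampling* (IDS), introduced by Russo and Van Roy [13] for online optimization. IDS measures information about the decision to be made, whose entropy can be far smaller than that of the unknown parameter. Its analysis shows that squared regret can be large only when some observation is informative about that decision.

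In our problem, the decision is where to look for comparisons whose outcomes have been mispredicted. We show that a good answer is determined by the relative order of a small set of landmarks. When mispredictions are numerous, the entropy of this order is small enough that even very slow learning is affordable. When they are few, an algorithm of Lu, Ren, Sun and Zhang [12] completes the sort.

The resulting policy requires exact posterior computations. We also develop a variant that replaces them with topological sorting and runs in polynomial time, at the cost of three further logarithmic factors.

Most of our analysis does not use the promised path. It shows that an arbitrary acyclic orientation of an arbitrary graph can be learned, up to $\tilde O(n)$ mistaken edges, from $\tilde O(n)$ comparisons.

## 2 Literature review

Restricted comparisons appear in the nuts-and-bolts problem [1] and in sorting with priced information [5]. Huang, Kannan and Khanna [8] proved a bound of $\tilde O(n^{3/2})$ for arbitrary graphs. Their method draws on the geometry of linear extensions, in the tradition of Kahn and Saks [10]. Lu et al. [12] showed that $O(n\log n+w)$ comparisons suffice given a prediction of all outcomes with $w$ mistakes.

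The closest work to ours is that of Kuszmaul and Narayanan [11]. They obtained $\tilde O(\sqrt{mn})$ for arbitrary graphs, and the optimal bound $O(n\log(np))$ for random graphs of density $p$ with a planted path. We follow their outline of first building a prediction and then applying [12]. Our contribution is a much cheaper way to build the prediction. Jiang, Wang, Zhang and Zhang [9] treat partial orders of width $k$, and obtain $\tilde O(nk+n^{3/2})$ when every edge joins comparable items.

The information ratio and the entropy argument that accompanies it are due to Russo and Van Roy [13, 14]. Dong and Van Roy [7] apply them to a compressed statistic of the parameter. Our square-root form of the ratio is related to the scale-sensitive ratio of Bubeck and Sellke [4]. We pass from Bayesian to worst-case guarantees by the minimax principle [15], as Bubeck, Dekel, Koren and Peres [3] do for bandits. The count in Proposition 2 is a random sampling argument in the style of Clarkson and Shor [6], and Section 6 uses Occam's razor [2].

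## 3 Problem formulation

A simple graph $G=(V,E)$ is given, with $n\ge3$ vertices and $m$ edges. There is an unknown linear order $\theta$ on $V$. *Comparing* an edge $e$ reveals its orientation $Y_e$, that is, which endpoint comes first. Repeated comparisons are answered from memory at no cost.

The order $\theta$ is *admissible* if every two consecutive vertices are adjacent in $G$. A *sorting algorithm* may randomize, but must output $\theta$ whenever $\theta$ is admissible. We study its expected number of comparisons on the worst admissible order.

A *prediction* directs each edge from a *tail* to a *head*, and asserts that the tail comes first. An edge is a *mistake* if its head comes first.

For most of the analysis, $\theta$ is drawn from a known prior. This prior is arbitrary and need not be supported on admissible orders.

**Further notation.** Time $t$ counts elementary steps, each of which either compares an edge or draws a random number independent of $\theta$. We write $\mathbb P_t$, $\mathbb E_t$, $H_t$ and $I_t$ for probability, expectation, entropy and mutual information given the history before step $t$. Logarithms are natural unless a base is shown. Constants in $O(\cdot)$ are universal, and $\tilde O(\cdot)$ hides powers of $\log n$.

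Let $q_t(e)\le1/2$ be the posterior probability of the less likely orientation of $e$. We omit $t$ when referring to the current time. The function $x\mapsto\sqrt{\min(x,1-x)}$ is concave, so $\sqrt{q_t(e)}$ is a bounded supermartingale under any policy.

## 4 Algorithm design principles

### 4.1 Motivation

Consider a policy that compares an edge whenever $q(e)>\delta$. Each comparison yields at least $\delta$ nats of information about $\theta$, so the policy stops after at most $(n\log n)/\delta$ comparisons in expectation. It leaves at most $\delta m$ expected mistakes. Balancing these two terms gives $\tilde O(\sqrt{mn})$.

One cannot hope to find more informative comparisons in every situation.

**Example 1 (a hidden block).** Let $G$ be complete bipartite, with sides $A$ and $B$ of size $n/2$. Divide the sides into sets $A_i$ and $B_j$ of size $s$, giving $N=(n/2s)^2\ge4$ blocks $A_i\times B_j$. Choose a block uniformly and order the vertices as
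$$A\setminus A_i,\quad B_j,\quad A_i,\quad B\setminus B_j.$$
The prediction "$A$ before $B$" is wrong exactly on the chosen block.

Follow a deterministic policy along the run in which every answer agrees with this prediction. If that run touches at least $N/2$ blocks, the policy makes at least $N/4$ comparisons in expectation. Otherwise, with probability at least $1/2$, it ends with several equally likely blocks untouched, and then makes at least $s^2$ expected mistakes. Hence any policy with at most $s^2/4$ expected mistakes needs $\Omega(n^2/s^2)$ comparisons.

Learning is slow in this example, but there is little to learn. We will show that something similar holds in general. For a set $C$ of edges with error probabilities near $\delta$, it is enough to seek information about a variable of entropy $\tilde O(n^2/|C|)$. At rate $\delta$, this costs $\tilde O(n^2/(\delta|C|))$ comparisons. That is near-linear whenever $C$ is expected to contain at least $n$ mistakes.

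### 4.2 Landmarks and shortlists

Fix the constants
$$\gamma=2^{-10},\qquad \beta=2^{-24},\qquad \delta_0=2^{-35}.$$

Let $C$ be a set of predicted edges and let $d\ge1$ be an integer. At each vertex, divide the outgoing edges of $C$ into *tail groups* of size $d$, allowing one smaller group. Divide the incoming edges into *head groups* in the same way. There are at most $n+|C|/d$ groups of each kind. A tail group is *light* if it contains at most $\beta d$ mistakes, and *heavy* otherwise.

Let $L$ be a set of tail groups, called *landmarks*, all of whose edges have been compared. Let $z$ be an ordering of their tail vertices.

- A head group is *exposed* if it shares a mistake with a landmark.
- The *anchor* of a head group is the $z$-last tail vertex among the landmarks with which it shares an edge. If there is no such landmark, the anchor is a symbol $\bot$ that precedes every vertex.
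- In each tail group, list the edges in increasing order of the anchors of their head groups, breaking ties by a fixed rule.

The *shortlist* $S(L,z)$ consists of all edges of exposed head groups, together with the first $\lfloor\gamma d\rfloor$ edges of each tail group (or all of them, if there are fewer).

When $z$ is correct, the head vertex of an unexposed group comes after its anchor. An edge into that group can therefore be a mistake only if the anchor precedes the edge's tail. This is why edges with early anchors are the ones to suspect. The shortlist can be formed without knowing the position of any vertex outside the landmarks.

### 4.3 Information-directed sorting

Algorithm 1 is applied to a set $C$ whose edges satisfy $\delta<q(e)\le4\delta$. It finds landmarks and then gathers information about their true order.

**Algorithm 1: Refine$(C,\delta)$**

1. Predict the likelier orientation of each edge of $C$, and keep this prediction throughout the call. Set
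$$d=\left\lceil\frac{|C|}{n}\right\rceil,\qquad p=\frac{2}{\beta d},\qquad r=\frac{8n}{\gamma d\,\delta|C|}.$$
If $p\ge1$ or $r\ge1$, compare all of $C$ and return.
2. Compare each edge of $C$ independently with probability $p$. *Flag* each tail group in which this finds a mistake.
3. Independently *select* each edge of $C$ with probability $r$, and compare it. Compare all edges of each tail group that contains a selected mistake. Let $L$ consist of the light groups among these.
4. Let $Z$ be the order that $\theta$ induces on the tail vertices of $L$. While $\max_{e\in C}I_t(Z;Y_e)>\delta/16$, compare a maximizing edge.

Step 4 need not identify $Z$. It stops once no single comparison says much about $Z$, and the information ratio will show that this is enough.

Algorithm 2 decides which edges to refine. It takes a tolerance $K\in[1,m]$, and we write $\Lambda=1+\log_2(m/K)$. To *retire* an edge is to fix its currently likelier orientation as its final prediction and remove it from the active set $U$.

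**Algorithm 2: Predict$(K)$**

Start with $U=E$ and repeat the following round.

1. While some $e\in U$ has $q(e)>\delta_0$, compare it.
2. Set $\Phi=\sum_{e\in U}\sqrt{q(e)}$. If $\Phi\le K$, retire all of $U$ and stop.
3. Let $C_0=\{e\in U:\sqrt{q(e)}\le K/\Phi\}$. For $i\ge1$, let
$$C_i=\{e\in U:\ 2^{i-1}K/\Phi<\sqrt{q(e)}\le2^iK/\Phi\}.$$
Write $\Phi_i=\sum_{e\in C_i}\sqrt{q(e)}$.
4. If $\Phi_0\ge\Phi/2$, retire $C_0$. Otherwise, choose $i\ge1$ with $\Phi_i\ge(\Lambda^{-1}+2^{-i})\Phi/4$, and call Refine$(C_i,\,4^{i-1}K^2/\Phi^2)$.

## 5 Comparison bounds

We first bound an information ratio for an arbitrary target. We then specialize to landmarks and derive the sorting bound. Longer proofs appear in the appendix.

### 5.1 General bound

The following fact is the entropy argument of [13].

**Fact 1.** *Let $Z$ be a function of $\theta$, chosen at a stopping time $\sigma$. Given the history at $\sigma$, the expected number of subsequent comparisons with $I_t(Z;Y_e)>\eta$ is at most $H_\sigma(Z)/\eta$.*

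Indeed, comparing $e$ lowers $H_t(Z)$ by $I_t(Z;Y_e)$ in expectation, other steps leave it unchanged, and entropy is nonnegative.

Fix a prediction on $C$, with mistake set $W$, and let $x_t(e)=\mathbb P_t(e\in W)$. Suppose that $S\subseteq C$ is determined by $Z$ and the history. Define
$$R_t^*=\mathbb E_t|W\cap S|,\qquad R_t=\mathbb E_t\sum_{e\in S}x_t(e),\qquad \Delta_t=\sqrt{R_t^*}-\sqrt{R_t}.$$
Here $R_t^*$ is the expected number of mistakes captured by someone who knows $Z$. The quantity $R_t$ is the number captured when $Z$ is replaced by an independent posterior sample. Thus $\Delta_t$ measures the regret from not knowing $Z$.

**Proposition 1.** *At every time $t$,*
$$\Delta_t^2\le\sum_{e\in C}I_t(Z;Y_e)\le|C|\max_{e\in C}I_t(Z;Y_e).$$

*Proof.* Let $x^Z(e)=\mathbb P_t(e\in W\mid Z)$, and use the norm $\|f\|^2=\mathbb E_t\sum_{e\in C}f(e)^2$. Then $\sqrt{R_t^*}=\|\mathbf 1_S\sqrt{x^Z}\|$ and $\sqrt{R_t}=\|\mathbf 1_S\sqrt{x_t}\|$. The triangle inequality gives
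$$\Delta_t^2\le\sum_{e\in C}\mathbb E_t\Big(\sqrt{x^Z(e)}-\sqrt{x_t(e)}\Big)^2.$$
Any two distributions satisfy $\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2\le D_{\rm KL}(P\|Q)$. Hence the summand for $e$ is at most the expected divergence between the law of $Y_e$ given $Z$ and its marginal law. That expected divergence is $I_t(Z;Y_e)$. ∎

Step 4 of Algorithm 1 minimizes the information ratio $\Delta_t^2/I_t(Z;Y_e)$ over $e$. Proposition 1 bounds the minimum by $|C|$.

### 5.2 Specialized bounds

The next proposition shows that a few random landmarks give a good shortlist. It is the only step in the analysis of Algorithm 1 that uses transitivity.

**Proposition 2.** *Fix a linear order on $V$, a grouping of $C$ with $N$ head groups, and a set $M\subseteq C$ of mistakes under that order. Select each edge of $M$ independently with probability $r\in(0,1]$. Let $L$ consist of the tail groups containing a selected edge, and let $z$ be the induced order on their tail vertices. Then*
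$$\mathbb E\,|M\setminus S(L,z)|\le\frac{N}{\gamma dr}.$$

*Proof.* Call an edge *open* if the anchor of its head group strictly precedes its tail. For a tail group $a$, let $o(a)$ be its number of open edges, and let $w(a)=|M\cap a|$.

Suppose $(u,v)\in M$ lies in an unexposed head group. Its anchor precedes $v$, and $v$ precedes $u$, so the edge is open. All edges of a tail group have the same tail, so its open edges form an initial segment of its list. Consequently, an edge of $M\cap a$ can lie outside the shortlist only if $o(a)>\gamma d$. This gives
$$|M\setminus S(L,z)|\le\frac1{\gamma d}\sum_a w(a)\,o(a).\tag{1}$$

The sum in (1) counts each open edge with the weight of its tail group. We evaluate it one head group at a time. List the edges of a head group from latest tail to earliest. They belong to distinct tail groups, with weights $w_1,w_2,\ldots$. The $j$th edge is open exactly when none of the first $j$ of these groups is a landmark. The expected contribution of the head group is therefore
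$$\sum_j w_j(1-r)^{w_1+\cdots+w_j}\le\sum_{i\ge1}(1-r)^i\le\frac1r.$$
Summing over head groups and applying (1) proves the claim. ∎

Together, Propositions 1 and 2 show that Algorithm 1 removes a constant fraction of the uncertainty in $C$.

**Proposition 3.** *Suppose $0<\delta\le\delta_0$ and $\delta<q(e)\le4\delta$ for every edge of a nonempty set $C$. Then Refine$(C,\delta)$ makes*
$$O\!\left(n+\frac{n^2\log n}{\delta|C|}\right)$$
*comparisons in expectation. At the time $\tau$ when it returns,*
$$\mathbb E\sum_{e\in C}\sqrt{q_\tau(e)}\le\frac{199}{200}\sum_{e\in C}\sqrt{q(e)}.$$

Repeating this reduction gives our guarantee for learning an orientation.

**Proposition 4.** *For every graph, every prior and every $K\in[1,m]$, Predict$(K)$ makes*
$$O\!\left(n\log n+\Lambda^2\Big(n+\frac{n^2\log n}{K}\Big)\right)$$
*comparisons in expectation. Its prediction has $O(K\Lambda)$ expected mistakes.*

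By Example 1, the term $n^2/K$ is necessary up to logarithmic factors.

### 5.3 Sorting

The promised path enters through the following result. We include a proof in Appendix C.

**Proposition 5** (Lu, Ren, Sun and Zhang [12]). *Suppose $\theta$ is admissible. Given a prediction with $w$ mistakes, a randomized polynomial-time algorithm, which need not know $w$, finds $\theta$ with $O(n\log n+w)$ expected comparisons.*

Our main result follows.

**Proposition 6.** *Every graph with $n$ vertices and $m$ edges has a sorting algorithm that makes*
$$O\big(n\log n\,\log(2+m/n)\big)$$
*comparisons in expectation on every admissible order. In particular, $O(n\log^2n)$ comparisons always suffice.*

*Proof.* If $m\le n\log n$, compare every edge. Otherwise, fix a prior with full support on the admissible orders. Run Predict$(n\log n)$, followed by the algorithm of Proposition 5. The expected cost under the prior is
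$$O(n\log n+n\Lambda^2+n\Lambda\log n).$$
This has the stated order, because $\Lambda=O(\log(2+m/n))$ and $m\le n^2$.

There are finitely many deterministic decision trees that never repeat a comparison and sort every admissible order. Fixing its random choices shows that our policy is a mixture of such trees. So, for every full-support prior, some tree meets the bound on average. By continuity, the same holds for every prior on admissible orders. The minimax theorem for finite matrix games now gives one mixture of trees that meets the bound on each admissible order. ∎

## 6 Computational methods

Algorithms 1 and 2 use posterior probabilities, and Proposition 6 solves a game of exponential size. Both computations can be avoided.

Proposition 2 holds for any linear order, including an incorrect one that agrees with the comparisons made so far. We can therefore collect a larger sample of mistakes, compare their tail groups, and compute such an order by topological sorting. Only then do we draw the landmarks from the sample. Proposition 2 shows that the resulting shortlist captures most of the sample. Since the shortlist has a short description, it also captures most of the mistakes that were not sampled.

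**Proposition 7.** *There is a randomized polynomial-time sorting algorithm that makes $O(n\log^5n)$ comparisons in expectation, for every graph and every admissible order.*

Appendix D gives the algorithm and its analysis.

## 7 Conclusion

We have shown that forbidding comparisons raises the worst-case randomized cost of sorting by at most a logarithmic factor. The improvement comes from the choice of what to learn. The order of a few landmarks has little entropy, yet it indicates where a prediction is likely to be wrong.

Several questions remain. We do not know whether $O(n\log n)$ comparisons suffice on every graph. Our method relies on randomization and gives no deterministic bound. Its constants are also far too large for practical use. Finally, one may ask whether the method leads to a polylogarithmic competitive ratio when comparisons have arbitrary prices [5].

## 8 Extensions

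Proposition 4 does not assume admissibility, so it also applies when the edges determine only a partial order. Suppose that the reachability order of the oriented graph has width at most a known integer $k$. That is, no $k+1$ vertices are pairwise incomparable. The next result removes the term $n^{3/2}$ from the bound of [9].

**Proposition 8.** *Under this assumption, a randomized algorithm determines the orientation of every edge with $O(n(k+\log n)\log^2n)$ expected comparisons.*

*Proof.* We may assume $m\ge n$. By the minimax argument of Proposition 6, it suffices to treat a full-support prior on the orders satisfying the assumption. Predict$(n)$ costs $O(n\log^3n)$ and leaves $w$ mistakes, where $\mathbb E w=O(n\log n)$. We show how to finish at expected cost $O(k(n+w)\log n)$.

Call $v$ *finished* once we have determined the orientations of all edges predicted to enter it. Let $P$ be the transitive closure of these true orientations over all finished vertices. Let $N'(v)$ be the predicted predecessors of $v$ that have not been found, in this stage, to follow $v$. Let $X(v)$ be the set of $P$-maximal elements of $N'(v)$. A member is *confirmed* if this stage has compared it with $v$ and found that it precedes $v$.

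Each vertex $v$ keeps a uniformly random ranking of $N'(v)$, redrawn whenever it finds a mistake. To test $v$, compare it with the first unconfirmed member of $X(v)$, and repeat until either all members or at least $k+1$ members of $X(v)$ are confirmed. If all are confirmed, then all of $N'(v)$ precedes $v$, and $v$ passes. Each round tests every unfinished vertex and finishes the passing vertex with the lowest label.

The $\theta$-first unfinished vertex always passes. All earlier vertices are finished, so $P$ agrees with the reachability order on them. They therefore cannot include $k+1$ members of $X(v)$.

Fix $\theta$, the prediction, and the random choices of all vertices other than $v$. Until $v$ is finished, $P$ then follows a fixed sequence. While one ranking is in use at $v$, the sets $X(v)$ follow a fixed decreasing sequence. A vertex is compared with $v$ only when it is among the first $k+1$ members of $X(v)$. For the $j$th longest-surviving member, this ever happens with probability at most $(k+1)/j$. Each ranking thus costs at most $(k+1)(1+\log n)$ comparisons in expectation. At most $n+w$ rankings are drawn in total. ∎

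## Appendix A: Proof of Proposition 3

All expectations are conditional on the history at the start of the call. The mistake set $W\subseteq C$ satisfies
$$\delta|C|\le\mathbb E|W|\le4\delta|C|.$$
Since $d\ge|C|/n$,
$$p|C|\le\frac{2n}{\beta},\qquad r|C|\le\frac{8n^2}{\gamma\delta|C|}.\tag{2}$$
If $p\ge1$ or $r\ge1$, then (2) bounds the cost of comparing all of $C$, and every $q_\tau(e)$ is zero. So assume $p,r<1$. Then $|C|>n$ and $nd\le2|C|$. There are at most $2n$ groups of each kind.

**Cost.** The sampled edges in steps 2 and 3 are accounted for by (2). The expected number of selected mistakes is
$$r\,\mathbb E|W|\le\frac{32n}{\gamma d}.\tag{3}$$
Comparing their tail groups therefore costs at most $32n/\gamma$ in expectation. The bound (3) also applies to $\mathbb E|L|$, and $Z$ has entropy at most $|L|\log n$ when step 4 begins. By Fact 1, the expected cost of step 4 is at most
$$\frac{16}{\delta}\cdot\frac{32n\log n}{\gamma d}\le\frac{512\,n^2\log n}{\gamma\delta|C|}.$$

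**A small set containing many mistakes.** Let $S$ be the union of $S(L,Z)$ and the flagged groups. It is determined by $Z$ and the history after step 3. We bound the expected sizes of its three parts.

- Flagged groups contribute at most $dp\,\mathbb E|W|\le8\delta|C|/\beta\le2^{-8}|C|$.
- Each landmark is light, so it exposes at most $\beta d$ head groups. By (3), exposed groups contribute at most $32\beta nd/\gamma\le2^{-8}|C|$.
- Initial segments of tail groups contribute at most $2n\gamma d\le2^{-8}|C|$.

Hence
$$\mathbb E|S|\le|C|/64.\tag{4}$$

Now condition on $\theta$. A heavy group is left unflagged with probability at most $(1-p)^{\beta d}\le e^{-2}<1/4$. Apply Proposition 2 with $M$ equal to the set of mistakes in light groups. At most $2n/(\gamma dr)=\delta|C|/4$ of these lie outside $S$, in expectation. Averaging over $\theta$ gives
$$\mathbb E|W\cap S|\ge\tfrac34\mathbb E|W|-\tfrac14\delta|C|\ge\tfrac12\delta|C|.\tag{5}$$

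**The posterior must have moved.** When step 4 stops, Proposition 1 gives $\sqrt{R_\tau^*}\le\sqrt{R_\tau}+\frac14\sqrt{\delta|C|}$. Taking $L^2$ norms and using (5),
$$\sqrt{\delta|C|/2}\le\sqrt{\mathbb ER_\tau}+\tfrac14\sqrt{\delta|C|}.$$
Define $D\ge0$ by
$$D^2=\sum_{e\in C}\mathbb E\Big(\sqrt{x_\tau(e)}-\sqrt{q(e)}\Big)^2.$$
The triangle inequality and (4) give
$$\sqrt{\mathbb ER_\tau}\le\Big(\mathbb E\sum_{e\in S}q(e)\Big)^{1/2}+D\le\tfrac14\sqrt{\delta|C|}+D.$$
It follows that $D\ge(\frac1{\sqrt2}-\frac12)\sqrt{\delta|C|}\ge\frac15\sqrt{\delta|C|}$.

Finally, $\mathbb Ex_\tau(e)=q(e)$, so
$$D^2=\sum_{e\in C}2\sqrt{q(e)}\,\Big(\sqrt{q(e)}-\mathbb E\sqrt{x_\tau(e)}\Big).$$
Each bracket is nonnegative by Jensen's inequality, and $\sqrt{q(e)}\le2\sqrt\delta$. Therefore
$$\sum_{e\in C}\Big(\sqrt{q(e)}-\mathbb E\sqrt{x_\tau(e)}\Big)\ge\frac{D^2}{4\sqrt\delta}\ge\frac{\sqrt\delta\,|C|}{100}\ge\frac1{200}\sum_{e\in C}\sqrt{q(e)}.$$
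Since $q_\tau(e)\le x_\tau(e)$, the proposition follows. ∎

## Appendix B: Proof of Proposition 4

**The choice in step 4 exists.** Since $\Phi\le m$, a nonempty class $C_i$ with $i\ge1$ has $i<\Lambda$. The thresholds $(\Lambda^{-1}+2^{-i})\Phi/4$ for these indices sum to at most $\Phi/2$. If $\Phi_0<\Phi/2$, some class must therefore meet its threshold.

The chosen class satisfies $\delta<q(e)\le4\delta$, where $\sqrt\delta=2^{i-1}K/\Phi$. Step 1 ensures that $\delta<\delta_0$. Moreover,
$$\delta|C_i|\ge\frac{\sqrt\delta\,\Phi_i}{2}\ge\frac K{16}.$$
By Proposition 3, each call to Refine has conditional expected cost $O(n+n^2\log n/K)$.

**Number of rounds.** Consider a round with $\Phi>K$, and let $\Phi'$ be the value computed in the next round. Each $\sqrt{q_t(e)}$ is a supermartingale. Conditionally on the history, a round that retires $C_0$ therefore has $\mathbb E\Phi'\le\Phi/2$. A round that calls Refine has
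$$\mathbb E\Phi'\le\Phi-\frac{\Phi_i}{200}\le\Phi\Big(1-\frac1{800\Lambda}\Big).$$

We have $\Phi\ge(\Phi+K)/2$. By Jensen's inequality, $\log(\Phi+K)$ falls in expectation by at least $1/4$ in the first case, and by at least $1/(1600\Lambda)$ in the second. This quantity stays in $[\log K,\log(m+K)]$, an interval of length at most $\Lambda$. In expectation, there are thus at most $4\Lambda$ rounds that retire $C_0$ and at most $1600\Lambda^2$ calls to Refine.

**Remaining comparisons.** Each comparison in step 1 has $I_t(\theta;Y_e)=H_t(Y_e)>\delta_0$. By Fact 1, there are at most $\log(n!)/\delta_0$ of these in expectation over the whole run. This completes the bound on comparisons.

**Mistakes.** Retiring $C_0$ incurs $\sum_{e\in C_0}q(e)\le(K/\Phi)\Phi_0\le K$ mistakes in conditional expectation. The final round incurs at most $\sum_{e\in U}q(e)\le\Phi\le K$. The expected total is at most $(4\Lambda+1)K$. ∎

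## Appendix C: Proof of Proposition 5

The argument is a version of that in [12]. Let $N(v)$ be the predicted predecessors of $v$, and let $T(v)\subseteq N(v)$ be those that truly precede it. Define finished vertices, $P$ and $N'(v)$ as in Section 8.

Call an unfinished vertex *ready* if $T(v)$ is a chain in $P$. The $\theta$-first unfinished vertex is ready. Indeed, all earlier vertices are finished, so $P$ contains every edge of the promised path between them.

Each vertex $v$ ranks the pairs of elements of $N(v)$ uniformly at random, once and for all. To test readiness, take the first $P$-incomparable pair in $N'(v)$ and compare both members with $v$. If both precede $v$, it is not ready. Otherwise, update $N'(v)$ and repeat. If no such pair remains, then $N'(v)$ is a chain and $v$ is ready.

Each round tests every unfinished vertex and finishes the ready vertex with the lowest label. To finish $v$, compare it with the members of $N'(v)$ from the top down, stopping at the first that precedes $v$. The remaining orientations follow by transitivity. After $n$ rounds, all orientations are known, and they determine $\theta$.

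Trials that discover a mistake cost at most $2w$ comparisons in total. Finishing costs at most one further comparison per vertex. Every other comparison belongs to a pair that is, at that moment, the first $P$-incomparable pair in $T(v)$.

Given $\theta$ and the prediction, the sequence of orders $P$ does not depend on the rankings. The incomparable pairs of $T(v)$ thus form a fixed decreasing sequence of sets. The $j$th longest-surviving pair is ever first with probability at most $1/j$. In expectation, at most $1+2\log n$ distinct pairs of this kind are compared with $v$. The expected total is at most $2w+n(3+4\log n)$. ∎

## Appendix D: Proof of Proposition 7

Fix an admissible $\theta$. Expectations now refer only to the algorithm's random choices. We use the following form of Occam's razor.

**Fact 2.** *Sample each element of a finite set independently with probability $\rho>0$. Let $(D_h)$ be fixed subsets, with lengths $\ell_h$ satisfying $\sum_he^{-\ell_h}\le1$. Let $N_h$ count the sampled elements of $D_h$. Then any index $\hat h$, chosen after seeing the sample, satisfies*
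$$\mathbb E|D_{\hat h}|\le\frac2\rho\,\mathbb E[N_{\hat h}+\ell_{\hat h}].$$

To see this, note that $\mathbb Ee^{-N_h}=(1-\rho(1-1/e))^{|D_h|}\le e^{-\rho|D_h|/2}$. Hence $\mathbb E\sum_he^{\rho|D_h|/2-N_h-\ell_h}\le1$. Keep only the term $\hat h$ and apply Jensen's inequality.

Set $\varepsilon=1/(64\log_2n)$. Suppose the current prediction has at most $w$ expected mistakes, where $w\ge n$ is a known number. We will halve this bound.

**Shrinking a candidate set.** Let $C$ be a random set of edges with $\mathbb E|C|\le\mu$, where $\mu$ is known and
$$2^{16}w/\varepsilon^2\le\mu\le n^2.$$
We construct $C'\subseteq C$ with $\mathbb E|C'|\le\mu/2$, such that $C\setminus C'$ contains at most $8\varepsilon w$ expected mistakes.

Keep $\gamma=2^{-10}$, and replace the other parameters by
$$d=\Big\lceil\frac\mu n\Big\rceil,\quad \beta=\frac{\gamma\varepsilon}{16},\quad p=\frac1{\varepsilon\beta d},\quad r=\frac{n}{\gamma\varepsilon dw},\quad \kappa=\frac{\log(2n^2)}{\varepsilon},\quad \rho=\kappa r.$$
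Then $d\le n$ and $nd\le2\mu$. The expected number of groups of each kind is at most $2n$. If $p\ge1$ or $\rho\ge1$, compare all of $C$ and let $C'$ be its set of mistakes. Otherwise, proceed as follows.

1. Flag tail groups by sampling at rate $p$, as in Algorithm 1.
2. Independently sample and compare each edge of $C$ with probability $\rho$. Compare all edges of each tail group containing a sampled mistake. Let $M$ be the set of sampled mistakes in light groups.
3. Compute a linear order $\hat\theta$ consistent with all answers so far.
4. Select each edge of $M$ independently with probability $1/\kappa$. Let $L$ be the tail groups of the selected edges, and let $z$ be the order of their tail vertices under $\hat\theta$.
5. Let $C'$ be the union of $S(L,z)$ and the flagged groups.

In either case, the expected cost is at most
$$p\mu+\rho\mu+\rho wd\le\frac n{\varepsilon\beta}+\frac{2\kappa n}{\gamma\varepsilon}=O(n\log^3n).$$
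If all of $C$ was compared, both claims about $C'$ are immediate. Otherwise $\mathbb E|L|\le rw$, and the count used for (4) gives
$$\mathbb E|C'|\le dpw+rw\beta d^2+2n\gamma d\le\frac\mu4+\frac\mu8+\frac\mu8.$$

A heavy group is left unflagged with probability at most $e^{-1/\varepsilon}\le\varepsilon$. Such groups therefore lose at most $\varepsilon w$ mistakes in expectation.

For light groups, note that $\hat\theta$ is chosen before step 4. It agrees with $\theta$ on $M$ and on every edge of every possible landmark. Proposition 2, applied to $\hat\theta$ at rate $1/\kappa$, gives
$$\mathbb E|M\setminus S(L,z)|\le\frac{2n\kappa}{\gamma d}.$$

Now condition on $C$ and the prediction. Let $h$ range over pairs $(L,z)$, where $L$ is a set of light tail groups and $z$ orders their tail vertices. Let $D_h$ be the set of mistakes in light groups that lie outside $S(L,z)$. Since $\theta$ is fixed, these sets do not depend on the sample. At most $n^{2j}$ pairs have $|L|=j$, so we may take $\ell_h=|L|\log(2n^2)+\log2$.

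Apply Fact 2 and remove the conditioning. The expected number of mistakes lost from light groups is at most
$$\frac2{\kappa r}\left(\frac{2n\kappa}{\gamma d}+rw\log(2n^2)+1\right)\le4\varepsilon w+2\varepsilon w+\varepsilon w.$$
This proves the claims about $C'$.

**Halving the mistakes.** Start with $C=E$ and $\mu=n^2$. While $\mu\ge2^{16}w/\varepsilon^2$, shrink $C$ and halve $\mu$. There are at most $2\log_2n$ steps. Together they leave at most $w/4$ expected mistakes outside $C$.

Next, compare each edge of $C$ independently with probability $\rho'=\min(1,8n\log n/w)$. This costs $O(n\log n/\varepsilon^2)$ in expectation. Replace the prediction on $C$ by any linear order consistent with all answers. If $\rho'=1$, no mistakes remain in $C$. Otherwise, apply Fact 2 to the $n!$ orders, taking $D_h$ to be the edges of $C$ that order $h$ gets wrong. The chosen order has $N_{\hat h}=0$, so at most $2n\log n/\rho'=w/4$ expected mistakes remain in $C$.

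The new prediction has at most $w/2$ expected mistakes, and it was obtained at expected cost $O(n\log^4n)$.

**Sorting.** Start from any prediction, with $w=n^2$. After $O(\log n)$ halvings we have $w<n$, and Proposition 5 completes the sort. The expected cost is $O(n\log^5n)$, and every step takes polynomial time. ∎
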